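# Sharp thresholds for an iterative method for equilibrium, variational inequality, and hierarchical fixed point problems with a gradient viscosity term

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Bnouhachem and Chen uses an $\eta$-strongly monotone Lipschitzian mapping $F$, a Lipschitzian viscosity mapping $U$, viscosity weights $\alpha_n$, and vanishing relaxation weights $\gamma_n$. Its convergence theorem requires the Lipschitz constant of $\rho U$ to be small. We determine the best Lipschitz-free replacement for this requirement when $U$ is a gradient. Suppose that $U+\sigma I$ is monotone, that $\mu F-\rho U$ is $m$-strongly monotone with $m<\mu\eta+\rho\sigma$, and that $\gamma_n=c\alpha_n$. Under the usual control conditions, the method converges strongly for all such data in all real Hilbert spaces if and only if $2\rho\sigma\le m+2c$. If $F$ is also a gradient, the exact condition is $3\rho\sigma\le\mu\eta+m+4c$. If, in addition, one of the two potentials is quadratic, it is $\rho\sigma<\mu\eta+2c$. The first two lower bounds come from nonlinear examples in $\ell^2$ whose iterates are bounded and have no weak limit.

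**MSC:** 47H09; 47J20; 47J25; 90C25

**Keywords:** viscosity approximation; hybrid steepest-descent method; convex extension; counterexample

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the projection onto $C$. Given $F_1:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $D:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$F_1(x,y)+\varphi(y)-\varphi(x)+\langle Dx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
We write $GMEP(F_1,\varphi,D)$ for its solution set. The case $F_1=0$, $\varphi=0$, $D=A$ is the classical variational inequality, with solution set $VI(C,A)$. For a nonexpansive mapping $T:C\to C$, put
$$\Omega=\operatorname{Fix}(T)\cap VI(C,A)\cap GMEP(F_1,\varphi,D).$$
Given $F,U:C\to H$ and $\mu,\rho>0$, we consider the hierarchical problem of finding $z\in\Omega$ such that
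$$\langle\mu Fz-\rho Uz,x-z\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.2}$$

**Definition 1.1** A continuous mapping $N:C\to H$ is called

(a) *$\eta$-strongly monotone* if $\langle Nx-Ny,x-y\rangle\ge\eta\|x-y\|^2$ on $C$;

(b) *$\sigma$-hypomonotone* if $\langle Nx-Ny,x-y\rangle\ge-\sigma\|x-y\|^2$ on $C$;

(c) *$\theta$-inverse strongly monotone* if $\langle Nx-Ny,x-y\rangle\ge\theta\|Nx-Ny\|^2$ on $C$;

(d) a *gradient*, with *potential* $f$, if $f(y)-f(x)=\int_0^1\langle N(x+t(y-x)),y-x\rangle\,dt$ on $C$.

The potential is *quadratic* if $N$ is the sum of a constant and a bounded self-adjoint operator.

The viscosity method of Moudafi [3] and the hybrid steepest-descent method of Yamada [4] led to the scheme
$$x_{n+1}=P_C\bigl[\alpha_n\rho Ux_n+(I-\alpha_n\mu F)Tx_n\bigr].\tag{1.3}$$
Marino and Xu [5] studied it for a linear $F$ and a contraction $U$. They noted that (1.2) is the optimality condition of a minimization problem when $U$ has a potential. Tian [6] allowed $F$ to be $k$-Lipschitzian and $\eta$-strongly monotone. Ceng, Ansari and Yao [7] allowed $U$ to be $\tau$-Lipschitzian, subject to
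$$0<\mu<2\eta/k^2,\qquad \rho\tau<1-\sqrt{1-\mu(2\eta-\mu k^2)}.\tag{1.4}$$
Wang and Xu [8] inserted a step with a second nonexpansive mapping; see also [9]. Bnouhachem and Chen [1] added steps for the equilibrium problem and the variational inequality, and a relaxation term $\gamma_nx_n$ with $\gamma_n\to0$. Their theorem also assumes (1.4). Recent work on rates [10] and on sharp conditions for vanishing resolvent parameters [11] still takes the viscosity mapping to be a contraction.

Condition (1.4) forces $\rho\tau<\mu\eta$. Yet (1.2) has a unique solution as soon as $\Omega\neq\emptyset$ and $\mu F-\rho U$ is Lipschitzian and strongly monotone. The gap arises because the method evaluates $U$ before applying $T$ and evaluates $F$ afterwards.

We show that when $U$ is a $\sigma$-hypomonotone gradient, no bound on $k$ or $\tau$ is needed, and we find the exact bound on $\sigma$ that takes its place. Let $\mu F-\rho U$ be $m$-strongly monotone with $m<\mu\eta+\rho\sigma$, and let $\gamma_n=c\alpha_n$. Under the control conditions of Algorithm 3.1, the answer is as follows.

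| Class | Lipschitzian data | Convergence for all such data if and only if |
|---|---|---|
| $\mathcal P_0$ | $U$ is a gradient | $2\rho\sigma\le m+2c$ |
| $\mathcal P_1$ | $U$ and $F$ are gradients | $3\rho\sigma\le\mu\eta+m+4c$ |
| $\mathcal P_2$ | both are gradients, and at least one potential is quadratic | $\rho\sigma<\mu\eta+2c$ |

In particular, quadratic test problems give the wrong threshold for minimization over $\Omega$. Between the last two thresholds, a counterexample in $\mathcal P_1$ must be nonlinear in both $F$ and $U$. To our knowledge, these thresholds are new even for (1.3).

Our convergence proof uses Baillon's averaging argument [12] and telescoping convexity inequalities of the kind used by Lessard, Recht and Packard [13]. For the lower bounds, we prescribe an orbit and obtain $T$ from Kirszbraun's theorem, as Genel and Lindenstrauss did [14]. Fitting a convex function to a prescribed trajectory is familiar from the heavy-ball method, where quadratic and general convex problems also behave differently [13, 15]. The additional difficulty here is to fit two convex functions whose sum must be strongly convex on the whole space.

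## 2 Preliminaries

We collect the tools needed in Section 3. Standard facts on projections, averaged mappings and Moreau envelopes can be found in [16]. We write $t_+=\max\{t,0\}$. For a gradient $\nabla f$ with potential $f$, we put
$$\mathcal B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

**Assumption 2.1** The function $\varphi$ is convex and lower semicontinuous. For all $x,y,w\in C$:

(A1) $F_1(x,x)=0$;

(A2) $F_1(x,y)+F_1(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F_1(tw+(1-t)x,y)\le F_1(x,y)$;

(A4) $F_1(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $F_1(x,y)+\varphi(y)-\varphi(x)$ then also satisfies (A1)–(A4), so the following result applies.

**Lemma 2.1** [17] *For $r>0$ and $x\in H$, there is a unique point $u=T_rx$ of $C$ such that*
$$F_1(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive.*

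It follows from the definition that $\operatorname{Fix}(T_r(I-rD))=GMEP(F_1,\varphi,D)$.

**Lemma 2.2** [16] *If $W:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Wx_n\to0$, then $Wx=x$.*

**Lemma 2.3** *Let real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_n\xi_n+s_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\sum|s_n|<\infty$. Then $\limsup a_n\le\limsup\xi_n$.*

This is Xu's lemma [18], applied to $(a_n-\xi)_+$ for each $\xi>\limsup\xi_n$.

**Lemma 2.4** *Let $E$ be any nonempty subset of $H$.*

(i) (Kirszbraun; see [16].) *Every nonexpansive mapping $E\to H$ has a nonexpansive extension to $H$.*

(ii) (Azagra and Mudarra [19]; see also [20].) *Suppose that $g:E\to\mathbb R$, $N:E\to H$ and $M>0$ satisfy*
$$g(y)\ge g(x)+\langle Nx,y-x\rangle+\tfrac1{2M}\|Nx-Ny\|^2,\qquad\forall x,y\in E.$$
*Then $g$ extends to a convex function on $H$ whose gradient is Lipschitzian and equals $N$ on $E$.*

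We shall use the following consequence.

**Lemma 2.5** *Let $\kappa,\delta_0>0$, let $E_i$ be subsets of one bounded set, and let $q_i(x)=\frac\kappa2\|x\|^2+\langle y_i,x\rangle+t_i$, with $\{y_i\}$ and $\{t_i\}$ bounded. Suppose that*
$$\langle\nabla q_i(x)-\nabla q_l(y),x-y\rangle\ge\delta_0\qquad(i\ne l,\ x\in E_i,\ y\in E_l).\tag{2.1}$$
*Then there are $\delta>0$ and a monotone Lipschitzian mapping $B:H\to H$ that equals $\nabla q_i$ on the open $\delta$-neighborhood of $E_i$ for every $i$. If instead*
$$q_l(y)-q_i(x)-\langle\nabla q_i(x),y-x\rangle\ge\delta_0\qquad(i\ne l,\ x\in E_i,\ y\in E_l),\tag{2.2}$$
*then the same conclusion holds with a gradient $B$.*

*Proof* Adding two instances of (2.2) gives (2.1). For small $\delta$, the assumed inequality persists on the $\delta$-neighborhoods, with $\delta_0/2$ in place of $\delta_0$. In particular, these neighborhoods are disjoint. Put $g=q_i$ and $N=\nabla q_i$ on the $i$th one. The mapping $N$ is bounded, and $Nx-Ny=\kappa(x-y)$ within each neighborhood.

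Under (2.2), the hypothesis of Lemma 2.4(ii) therefore holds for large $M$. Under (2.1), we have $\langle Nx-Ny,x-y\rangle\ge\|Nx-Ny\|^2/M$ for large $M$. Thus $I-\frac2MN$ has a nonexpansive extension $N'$, and we take $B=\frac M2(I-N')$. ∎

## 3 The method and some properties

Let Assumption 2.1 hold. Let $D$ and $A$ be inverse strongly monotone with constants $\theta>0$ and $\alpha>0$. Let $S,T:C\to C$ be nonexpansive, and suppose that $\Omega\ne\emptyset$. Let $F,U:C\to H$ be Lipschitzian, with arbitrary constants. Assume that $F$ is $\eta$-strongly monotone, $U$ is $\sigma$-hypomonotone, and $G=\mu F-\rho U$ is $m$-strongly monotone, where $\eta,m>0$ and $\sigma\ge0$. Denote the solution of (1.2) by $z$.

Put $a=\mu\eta$, $b=\rho\sigma$ and $\kappa=a+b-m$. Our thresholds are the numbers $c_j=b-\frac m2-\frac{j\kappa}4$, that is,
$$c_0=\frac{2b-m}2,\qquad c_1=\frac{3b-a-m}4,\qquad c_2=\frac{b-a}2.$$
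For fixed $a,b,m$, the classes $\mathcal P_0\supset\mathcal P_1\supset\mathcal P_2$ consist of the pairs $(F,U)$ as above that have the structure listed in Section 1.

**Algorithm 3.1** [1] Choose $x_0\in C$ and compute
$$\begin{aligned}
u_n&=T_{r_n}(x_n-r_nDx_n),\qquad z_n=P_C[u_n-\lambda_nAu_n],\qquad y_n=\beta_nSx_n+(1-\beta_n)z_n,\\
x_{n+1}&=P_C\bigl[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)(Ty_n)\bigr].
\end{aligned}$$
Here $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1)$, $r_n\in(0,2\theta)$ and $\lambda_n\in(0,2\alpha)$ satisfy:

(a) $\gamma_n\to0$ and $\alpha_n+\gamma_n<1$;

(b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(c) $\beta_n/\alpha_n\to0$;

(d) $\sum(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|)<\infty$;

(e) $\sum|r_{n+1}-r_n|<\infty$ and $\lim r_n\in(0,2\theta)$;

(f) $\sum|\lambda_{n+1}-\lambda_n|<\infty$ and $\lim\lambda_n\in(0,2\alpha)$.

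**Remark 3.1** We do not assume (1.4). In (e) and (f) we require interior limits, which the proof in [1] also uses. See [11] for what can happen when such parameters tend to zero.

In the proofs we absorb $\mu$ and $\rho$ into $F$ and $U$, so that $\mu=\rho=1$. In Lemmas 3.1 and 3.2 and the proof of Theorem 3.1, we also translate the variable so that $z=0$. The symbol $s_n$ denotes a nonnegative summable sequence, which may change from line to line. Write $Ty_n=W_nx_n$, where $W_n$ is the mapping defined by the inner steps, and put
$$\Phi_n=\alpha_nU+\gamma_nI+((1-\gamma_n)I-\alpha_nF)W_n,\qquad\Delta_n=x_{n+1}-x_n,\qquad X_n=1+\max_{i\le n}\|x_i\|.$$

**Lemma 3.1** *The mappings $W_n$ are nonexpansive. They converge uniformly on bounded sets to a mapping $W$ with $\operatorname{Fix}(W)=\Omega$. Moreover,*
$$\|W_nx-W_{n-1}x\|+\|\Phi_nx-\Phi_{n-1}x\|\le s_n(1+\|x\|),\qquad\forall x\in C,\tag{3.1}$$
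$$\|W_nx_n\|\le\|x_n\|+o(\alpha_n),\qquad\|x_{n+1}-W_nx_n\|=o(X_n).\tag{3.2}$$

*Proof* The mappings $J_r=T_r(I-rD)$ and $J'_\lambda=P_C(I-\lambda A)$ are averaged for $r\in(0,2\theta)$ and $\lambda\in(0,2\alpha)$, and they fix $0$. Hence $W_n=T(\beta_nS+(1-\beta_n)J'_{\lambda_n}J_{r_n})$ is nonexpansive.

Test the inequalities defining $J_rx$ and $J_{r'}x$ at each other's solutions and add them. By (A2),
$$\|J_{r'}x-J_rx\|\le|1-r'/r|\,\|J_rx-x\|\le2|1-r'/r|\,\|x\|.$$
The same estimate holds for $J'_\lambda$. Conditions (d)–(f) now give (3.1), and $W_n\to W=TJ'_\lambda J_r$, where $r=\lim r_n$ and $\lambda=\lim\lambda_n$.

If $Wx=x$, then $\|x\|\le\|J'_\lambda J_rx\|\le\|J_rx\|\le\|x\|$. An averaged mapping that fixes $0$ strictly decreases the norm of every point it moves. Hence $x=J_rx=J'_\lambda x=Tx$, and $\operatorname{Fix}(W)=\Omega$.

Finally, $\|W_n0\|\le\beta_n\|S0\|$, and $\|x_{n+1}-W_nx_n\|\le\|\Phi_nx_n-W_nx_n\|=O(\alpha_n+\gamma_n)X_n$. ∎

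The next lemma reduces convergence to an inequality for
$$\mathcal L_c(x,y)=\langle Fy-Ux-G0,y\rangle+\tfrac c2\|y-x\|^2.$$

**Lemma 3.2** *Let $c$ be a real number with $c\le\liminf\gamma_n/\alpha_n$. Suppose that there are $\delta>0$ and a function $\Theta$ on $C$, with $|\Theta(x)|=O(1+\|x\|^2)$, such that*
$$\mathcal L_c(x_n,x_{n+1})\ge\delta\|x_n\|^2+\Theta(x_{n+1})-\Theta(x_n)-o(X_n^2).\tag{3.3}$$
*Then $x_n\to0$.*

*Proof* Since $0\in C$, the projection inequality gives $\|x_{n+1}\|^2\le\langle\Phi_nx_n,x_{n+1}\rangle$. We have $2\langle x_n,x_{n+1}\rangle=\|x_n\|^2+\|x_{n+1}\|^2-\|\Delta_n\|^2$. By (3.2), we also have
$$2\langle W_nx_n,x_{n+1}\rangle\le\|x_n\|^2+\|x_{n+1}\|^2+o(\alpha_n)X_n^2$$
and $FW_nx_n=Fx_{n+1}+o(X_n)$. Therefore
$$\|x_{n+1}\|^2\le\|x_n\|^2-\gamma_n\|\Delta_n\|^2-2\alpha_n\langle Fx_{n+1}-Ux_n,x_{n+1}\rangle+o(\alpha_n)X_n^2.$$
Put $E_n=\|x_n\|^2+2\alpha_n\Theta(x_n)$, so that $E_n=\|x_n\|^2+o(X_n^2)$. From (3.3) and (d),
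$$E_{n+1}\le(1-2\delta\alpha_n)E_n-2\alpha_n\langle G0,x_{n+1}\rangle+(o(\alpha_n)+s_n)X_n^2.\tag{3.4}$$

Suppose that $X_n\to\infty$. Then $\langle G0,x_{n+1}\rangle=o(X_n^2)$. Since $X_n$ is nondecreasing, Lemma 2.3 applied to $(E_n)_+/X_n^2$ gives $\|x_n\|=o(X_n)$. This is impossible, because $X_n=1+\|x_n\|$ infinitely often. Hence $\{x_n\}$ is bounded, and $x_{n+1}-Wx_n\to0$.

Fix $J\ge1$ and put $\bar E_n=\frac1J\sum_{i=0}^{J-1}E_{n+i}$ and $\bar x_n=\frac1J\sum_{i=1}^Jx_{n+i}$. Averaging (3.4) and using (d), we obtain
$$\bar E_{n+1}\le(1-2\delta\alpha_n)\bar E_n-2\alpha_n\langle G0,\bar x_n\rangle+o(\alpha_n)+s_n.$$
By (3.2), $\|x_{n+1}\|\le\|x_n\|+o(1)$, so $\|x_{n+J}\|^2\le\bar E_n+o(1)$. Lemma 2.3 yields
$$\delta\limsup_n\|x_n\|^2\le\limsup_n\langle-G0,\bar x_n\rangle.\tag{3.5}$$

Now average the inequalities $\|x_{n+i+1}-W\bar x_n\|^2\le\|x_{n+i}-\bar x_n\|^2+o(1)$ over $1\le i\le J$, and use
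$$\frac1J\sum_{i=1}^J\|x_{n+i}-W\bar x_n\|^2=\frac1J\sum_{i=1}^J\|x_{n+i}-\bar x_n\|^2+\|\bar x_n-W\bar x_n\|^2.$$
This gives $\limsup_n\|\bar x_n-W\bar x_n\|^2=O(1/J)$.

For each $J$, select a mean $\bar x_n$ whose squared residual is $O(1/J)$ and which attains the right side of (3.5) to within $1/J$. By Lemma 2.2, these means have a weak cluster point $w\in\Omega$. Hence $\delta\limsup\|x_n\|^2\le\langle-G0,w\rangle\le0$, by (1.2). ∎

**Theorem 3.1** *Let $\kappa>0$. The sequence generated by Algorithm 3.1 converges strongly to the solution of (1.2) in each of the following cases:*

(i) *$(F,U)\in\mathcal P_j$ with $j\in\{0,1\}$, and $\liminf\gamma_n/\alpha_n\ge c_j$;*

(ii) *$(F,U)\in\mathcal P_2$ and $\liminf\gamma_n/\alpha_n>c_2$.*

*Proof* (i) Let $\psi$ be a potential of $U$. Put $h=\psi+\frac b2\|\cdot\|^2$ and $B=G-G0-mI$. Then $h$ is convex, $B$ is monotone and $L$-Lipschitzian for some $L>0$, and $B0=0$. Moreover, $B+\nabla h=F-G0+(b-m)I$ is $\kappa$-strongly monotone. Define
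$$\Pi(x)=\langle Bx,x\rangle,\qquad\Theta(x)=\tfrac12\langle Gx-G0,x\rangle+\langle Ux,x\rangle-\psi(x).$$

For $x,y\in C$, not both zero, put $p=(x+y)/2$, $d=y-x$ and
$$N=\|x\|^2+\|y\|^2=2\|p\|^2+\tfrac12\|d\|^2.$$
Direct expansion gives $\mathcal L_c(x,y)=\Xi+\Theta(y)-\Theta(x)$, where
$$\Xi=m\|p\|^2+\tfrac12(c-c_0)\|d\|^2+\tfrac12\bigl(\Pi(x)+\Pi(y)\bigr)+\mathcal B_h(y,x).\tag{3.6}$$
Take $c=c_j$, so that $\frac12(c-c_0)=-j\kappa/8$. We claim that
$$\Xi\ge m\|p\|^2+\tfrac12\mathcal B_h(y,x)+\frac{\Pi(x)^2}{4LN}.\tag{3.7}$$
For $j=0$ this follows from $\Pi(y)\ge0$ and $0\le\Pi(x)\le LN$.

For $j=1$, let $g$ be the potential of $B$ with $g(0)=0$. Then $0\le g\le\Pi$, and
$$\Pi(x)-g(x)=\int_0^1\langle Bx-B(tx),x\rangle\,dt\ge\int_0^1(\Pi(x)-tLN)_+\,dt=\frac{\Pi(x)^2}{2LN}.$$
Also,
$$\tfrac12\bigl(h(x)+h(y)\bigr)-h(p)=\tfrac12\mathcal B_h(y,x)-\mathcal B_h(p,x)\le\tfrac12\mathcal B_h(y,x).$$
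Since $g+h$ is $\kappa$-strongly convex and $g(p)\ge0$, it follows that
$$\tfrac12\bigl(g(x)+g(y)\bigr)\ge\tfrac\kappa8\|d\|^2-\tfrac12\mathcal B_h(y,x).$$
Substitution in (3.6) proves (3.7).

In both cases, monotonicity of $\nabla h$ gives $\mathcal B_h(y,x)\ge\langle\nabla h(p)-\nabla h(x),p-x\rangle$. Strong monotonicity of $B+\nabla h$ at the points $p$ and $x$ therefore yields
$$\tfrac\kappa4\|d\|^2\le\mathcal B_h(y,x)+\Pi(x)+L\|p\|\bigl(\|x\|+\|p-x\|\bigr).\tag{3.8}$$
Suppose that $\Xi\le\delta N$ with $0<\delta\le1$. By (3.7), $\|p\|^2$ and $\mathcal B_h(y,x)$ are $O(\delta)N$, and $\Pi(x)=O(\sqrt\delta)N$. By (3.8), $N=2\|p\|^2+\frac12\|d\|^2=O(\sqrt\delta)N$. The constants depend only on $m,\kappa,L$, so this is impossible for small $\delta$. Thus $\Xi\ge\delta N$ for some $\delta>0$ independent of $x$ and $y$, and Lemma 3.2 applies.

(ii) Choose a real number $c\ge0$ with $c_2<c\le\liminf\gamma_n/\alpha_n$. Then $\delta_1=\min\{m,a-b+2c\}$ is positive.

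Suppose first that $F=F0+\mathcal F$, with $\mathcal F$ bounded and self-adjoint. Put $P=\mathcal F+cI$ and $Q=U-U0+cI$. On the span of $C$, define $\|x\|_P^2=\langle Px,x\rangle\ge a\|x\|^2$. Both $P-Q$ and $P+Q$ are $\delta_1$-strongly monotone on $C$. Hence $(1-\delta)P\pm Q$ are monotone for some $\delta\in(0,1)$.

Restrict the potential of $Q$ to the convex hull of $0,x,y$. Almost everywhere in the relative interior, its Hessian is symmetric and lies between $-(1-\delta)P$ and $(1-\delta)P$. Its differential is therefore $(1-\delta)$-Lipschitzian for $\|\cdot\|_P$. Since $Q0=0$, we get $\langle Qx,y\rangle\le(1-\delta)\|x\|_P\|y\|_P$. Consequently,
$$\begin{aligned}\mathcal L_c(x,y)&=\|y\|_P^2-\langle Qx,y\rangle+\tfrac c2(\|x\|^2-\|y\|^2)\\&\ge\tfrac\delta2\|x\|_P^2+\tfrac12\langle\mathcal Fy,y\rangle-\tfrac12\langle\mathcal Fx,x\rangle,\end{aligned}$$
and Lemma 3.2 applies.

Suppose next that $U=U0+\mathcal U$, with $\mathcal U$ bounded and self-adjoint, and let $f$ be a potential of $F$. Firm nonexpansiveness of $P_C$ and (3.1) give
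$$\|\Delta_n\|^2\le\langle\Phi_nx_n-\Phi_nx_{n-1},\Delta_n\rangle+s_nX_n^2.$$
We have $\|W_nx_n-W_nx_{n-1}\|\le\|\Delta_{n-1}\|$. Inside $F$, we may replace $W_nx_n$ and $W_nx_{n-1}$ by $x_{n+1}$ and $x_n$, with error $o(X_n)$. Hence
$$\begin{aligned}\|\Delta_n\|^2\le{}&\|\Delta_{n-1}\|^2-c\alpha_n\|\Delta_n-\Delta_{n-1}\|^2+2\alpha_n\langle\mathcal U\Delta_{n-1},\Delta_n\rangle\\&-2\alpha_n\bigl[\mathcal B_f(x_{n+1},x_n)+\mathcal B_f(x_n,x_{n+1})\bigr]+(o(\alpha_n)+s_n)X_n^2.\end{aligned}\tag{3.9}$$
Put $w=(x_{n+1}+x_{n-1})/2$, $p=(\Delta_n+\Delta_{n-1})/2$ and $q=(\Delta_n-\Delta_{n-1})/2=w-x_n$. Then
$$\langle\mathcal U\Delta_{n-1},\Delta_n\rangle=\langle\mathcal Up,p\rangle-\langle\mathcal Uq,q\rangle\le\langle\mathcal Up,p\rangle+b\|q\|^2.$$
Strong convexity of $f-\psi$ and of $f$ gives
$$\begin{aligned}\mathcal B_f(x_{n+1},x_n)+\mathcal B_f(x_{n-1},x_n)&=f(w+p)+f(w-p)-2f(w)+2\mathcal B_f(w,x_n)\\&\ge\langle\mathcal Up,p\rangle+m\|p\|^2+a\|q\|^2.\end{aligned}$$

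Let $K_n=\|\Delta_n\|^2+2\alpha_n\mathcal B_f(x_n,x_{n+1})$, so that $K_n=(1+o(1))\|\Delta_n\|^2$. Inserting the last two estimates in (3.9), we obtain
$$K_n\le K_{n-1}-2\delta_1\alpha_n(\|p\|^2+\|q\|^2)+(o(\alpha_n)+s_n)X_n^2.$$
Here $2(\|p\|^2+\|q\|^2)\ge\|\Delta_{n-1}\|^2$. Lemma 2.3, applied to $K_n/X_n^2$, gives $\|\Delta_n\|=o(X_n)$. Thus
$$\mathcal L_c(x_n,x_{n+1})=\langle Gx_n-G0,x_n\rangle+o(X_n^2),$$
and (3.3) holds with $\delta=m$ and $\Theta=0$. ∎

We turn to the lower bounds. For (3.6) to be nearly tight, consecutive iterates must be nearly opposite, and $h$ must be nearly affine on most of the segment joining them. We therefore let $B$ supply the strong monotonicity of $B+\nabla h$ in a thin tube around an infinite zigzag, and let $\nabla h$ supply it everywhere else.

**Lemma 3.3** *Let $\kappa>0$, $j\in\{0,1\}$ and $c<c_j$. There exist a separable Hilbert space $H_0$, an orthogonal operator $V$, unit vectors $e_n=V^ne_0$ $(n\in\mathbb Z)$, numbers $\varepsilon,\chi>0$ and $R\in\mathbb N$, and a pair $(F,U)\in\mathcal P_j$ on $H_0$ with the following properties. The vectors*
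$$v_n=c(e_{n-1}-e_n)+Ue_{n-1}-Fe_n$$
*satisfy $v_n=V^nv_0$, and for $n\ne l$,*
$$\|e_n-e_l\|^2\ge2\varepsilon,\qquad\langle v_n,e_n\rangle=\chi,\qquad\langle v_n-v_l,e_n-e_l\rangle\ge\chi.\tag{3.10}$$
*Moreover, $\langle e_n,e_l\rangle=\langle v_n,e_l\rangle=0$ whenever $|n-l|\ge R$.*

*Proof* **Step 1: the space.** Let $1/\varepsilon$ be a large integer. Let $H_0$ be $\ell^2(\mathbb Z)$, with standard basis $\{e_n\}$ and coordinates $x(n)$, under the inner product
$$\langle e_n,e_l\rangle=\varepsilon\,\mathbf 1_{\{n=l\}}+(1-\varepsilon)(-1)^{n-l}(1-\varepsilon|n-l|)_+.$$
The second term is $1-\varepsilon$ times the usual Gram matrix of the vectors $(-1)^n\sqrt\varepsilon\,\mathbf 1_{[n,n+1/\varepsilon)}$. It is banded and positive semidefinite, so the new norm is equivalent to the usual one.

The shift $V$ is orthogonal, $\|e_n\|=1$, and $\langle e_n,e_l\rangle\le1-\varepsilon$ for $n\ne l$. Also, $\|e_1-e_0\|^2=2+2(1-\varepsilon)^2$. Put
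$$\omega=\tfrac\kappa8\|e_1-e_0\|^2,\qquad\chi=\tfrac12(b-c)\|e_1-e_0\|^2-m-j\omega-3\varepsilon.$$
As $\varepsilon\to0$, we have $\chi\to2(c_j-c)$. Fix $\varepsilon$ with $\chi>0$, and let $\Gamma=\bigcup_n[e_n,e_{n+1}]$.

**Step 2: the mapping $B$.** Apply Lemma 2.5 to the sets $\{e_n\}$ and the functions $\frac\kappa2\|x-e_n\|^2+\varepsilon\langle e_n,x\rangle$. Condition (2.2) holds with $\delta_0=\varepsilon^2$. We obtain $r\in(0,1)$ and a monotone Lipschitzian gradient $B_1$ such that $B_1e_n=\varepsilon e_n$ and $B_1$ is $\kappa$-strongly monotone on the open ball of radius $r$ about each $e_n$.

Put $t_0=r/4$, $M=(2\kappa+\omega+\varepsilon)/t_0$ and $\Gamma_n=\{(1-t)e_n+te_{n+1}:t_0\le t\le1-t_0\}$. To the set $\{e_n\}$ attach the function
$$\omega+\tfrac\kappa2\|x-e_n\|^2+(j\omega+\varepsilon)(x(n)-1)-M\bigl(x(n-1)+x(n+1)\bigr),$$
and to the set $\Gamma_n$ attach
$$\tfrac\kappa2\bigl\|x-\tfrac12(e_n+e_{n+1})\bigr\|^2+M\bigl(x(n)+x(n+1)-1\bigr).$$
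Each function takes values in $[0,\omega]$ on its own set. For $x$ and $y$ in different sets, put $Z(x,y)=\langle\nabla q(x),x-y\rangle$, where $q$ is the function attached to the set containing $x$. There are four cases.

1. If $x\in\Gamma_n$ and $y\in\{e_n,e_{n+1}\}$, then $Z(x,y)\ge-2\kappa$. The two attached functions agree at $y$, so the left side of (2.2) equals $\frac\kappa2\|x-y\|^2\ge\kappa t_0^2$.
2. If $x\in\Gamma_n$ and $y$ is in any other set, then $y(n)+y(n+1)\le1-t_0$. Hence $Z(x,y)\ge Mt_0-2\kappa=\omega+\varepsilon$.
3. If $x=e_n$ and $y\in\Gamma_{n-1}\cup\Gamma_n$, then $Z(x,y)\ge Mt_0$.
4. If $x=e_n$ and $y$ is in any other set, then $y(n)=0$. Hence $Z(x,y)\ge j\omega+\varepsilon$.

For $j=1$, cases 2–4 give $Z\ge\omega+\varepsilon$, so (2.2) holds. For $j=0$, we have $Z(x,y)+Z(y,x)\ge\varepsilon$, because reversing a pair in case 1 gives a pair in case 3. So (2.1) holds. Let $B_2$ be the mapping supplied by Lemma 2.5, and put $B=B_1+B_2$.

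The mapping $B$ is monotone and Lipschitzian, and it is a gradient if $j=1$. Every point of $\Gamma$ belongs to some $\Gamma_n$ or is within $r/2$ of some $e_n$. Hence there is $\delta\in(0,1)$ such that
$$B\text{ is }\kappa\text{-strongly monotone near each }x\text{ with }\operatorname{dist}(x,\Gamma)<\delta.\tag{3.11}$$
Furthermore, $Be_n=V^nBe_0$, $\langle Be_0,e_0\rangle=j\omega+2\varepsilon$, and $\langle Be_0,e_i\rangle=0$ for large $|i|$.

**Step 3: the function $h$.** The numbers
$$\pi_i=\langle(b-c)(e_0-e_{-1})-me_0-Be_0,\,e_i\rangle$$
vanish for large $|i|$, and $\pi_0=\chi+\varepsilon$. Define
$$p_0=\varepsilon,\qquad p_i=(p_{i-1}+\pi_i+\pi_{-i}-\chi)_+\quad(i\ge1).$$
Since $\chi>0$, we have $p_i=0$ for large $i$. With $M_1=4(\kappa+3)/\delta$, put
$$d_0=0,\qquad d_{-i}=M_1\quad(i\ge1),\qquad d_{i+1}=d_{-i}+p_i\quad(i\ge0),$$
$$\ell_n(x)=\kappa+1-M_1+\sum_i(M_1-d_i)\,x(n+i),\qquad\ell=\sup_n\ell_n.$$
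Each sum is finite, and the gradients $\nabla\ell_n=V^n\nabla\ell_0$ have a common norm $\Lambda>0$.

We have $\ell_n(e_{n+i})=\kappa+1-d_i$, with $d_i\ge\varepsilon$ for $i\ne0$. Thus $\ell=\ell_n$ within distance $\varepsilon/(2\Lambda)$ of $e_n$. The Moreau envelope
$$\tilde\ell(x)=\inf_y\Bigl\{\ell(y)+\frac{2\Lambda^2}{\varepsilon}\|x-y\|^2\Bigr\}$$
is convex and Lipschitzian, has a Lipschitzian gradient, and satisfies $\tilde\ell\le\ell$. At $e_n$ the infimum is attained at $e_n-\frac{\varepsilon}{4\Lambda^2}\nabla\ell_n$. Hence $\nabla\tilde\ell(e_n)=\nabla\ell_n$ and $\tilde\ell(e_n)=\kappa+1-\varepsilon/8$.

Let $K=\{x:x(n)\ge0\text{ for all }n,\ \sum x(n)\le1\}$, a closed convex set. For a large constant $M_2$, define
$$q(x)=\tfrac\kappa2\|x\|^2+M_2\operatorname{dist}(x,K)^2,\qquad\phi(t)=\int_0^t\min\{1,s_+\}\,ds,\qquad h=\tilde\ell+\phi(q-\tilde\ell).$$
The function $(s,t)\mapsto s+\phi(t-s)$ is convex and nondecreasing in each variable, so $h$ is convex. On the open set $\{q>\tilde\ell+1\}$, whose complement is bounded, we have $h=q-\frac12$. Since $\nabla h$ is Lipschitzian on bounded sets, it is therefore Lipschitzian on $H_0$. As $q(e_n)<\tilde\ell(e_n)$, we have $\nabla h(e_n)=\nabla\ell_n$.

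We claim that, for large $M_2$,
$$\nabla h\text{ is }\kappa\text{-strongly monotone near each }x\text{ with }\operatorname{dist}(x,\Gamma)\ge\delta.\tag{3.12}$$
It suffices to show that $q(x)\le\tilde\ell(x)+1$ implies $\operatorname{dist}(x,\Gamma)<\delta$. For such an $x$, put $y=P_Kx$ and $t=\|x-y\|$. Since $d_i\ge M_1$ for $i\notin\{0,1\}$,
$$\ell_n(y)\le\kappa+1-M_1\bigl(1-y(n)-y(n+1)\bigr).$$
Hence $M_2t^2\le\ell(y)+1+\Lambda t\le\kappa+2+\Lambda t$. For large $M_2$, this forces $t<\min\{\delta/2,1/\Lambda\}$, and then $\ell(y)>-2$. So $1-y(n)-y(n+1)<\delta/4$ for some $n$. The point $y$ is then within $\delta/2$ of $y(n)e_n+(1-y(n))e_{n+1}\in\Gamma$. This proves (3.12).

**Step 4: the pair.** By (3.11) and (3.12), $B+\nabla h$ is $\kappa$-strongly monotone near every point. Subdividing segments shows that it is so on all of $H_0$. Put
$$U=\nabla h-bI,\qquad F=B+\nabla h+(m-b)I.$$
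Then $U$ is $b$-hypomonotone, $F$ is $a$-strongly monotone, and $F-U=B+mI$ is $m$-strongly monotone. Thus $(F,U)\in\mathcal P_j$.

By construction, $v_n=V^nv_0$ and $\langle v_0,e_i\rangle=\pi_i+d_i-d_{i+1}$. This number equals $\chi$ for $i=0$ and vanishes for large $|i|$. For $i\ge1$,
$$\langle v_0-v_i,e_0-e_i\rangle=2\chi-\pi_i-\pi_{-i}+p_i-p_{i-1}\ge\chi.$$
This proves (3.10). ∎

**Theorem 3.2** *Fix $a,m>0$ and $b\ge0$ with $\kappa>0$, and any parameter sequences satisfying (a)–(f). Take $C=H$, $S=I$, $A=D=0$, $F_1=0$ and $\varphi=0$.*

(i) *Let $j\in\{0,1\}$ and $\limsup\gamma_n/\alpha_n<c_j$. On $H=\ell^2$ there are a pair $(F,U)\in\mathcal P_j$, a nonexpansive mapping $T$ with a fixed point, and an initial point for which Algorithm 3.1 generates a bounded sequence with no weak limit.*

(ii) *Suppose that $\limsup\gamma_n/\alpha_n<c_2$, or that $\gamma_n\le c_2\alpha_n$ for all $n$. Then Algorithm 3.1 diverges for some pair in $\mathcal P_2$ on $H=\mathbb R$, with $T=-I$ and $x_0=1$.*

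*Proof* With $w_n=Tx_n$, the algorithm is equivalent to
$$w_n=x_{n+1}+\gamma_n(w_n-x_n)+\alpha_n(Fw_n-Ux_n).\tag{3.13}$$

(i) Choose $c$ with $\limsup\gamma_n/\alpha_n<c<c_j$, and apply Lemma 3.3. We first construct the tail of an orbit in $H_0$. For a constant $M>0$ to be chosen below, put
$$s_n=M\sum_{i=n}^{n+R}\bigl(|\alpha_{i+1}-\alpha_i|+|\gamma_{i+1}-\gamma_i|\bigr),\qquad x_n=\Bigl(1+\sum_{i\ge n}s_i\Bigr)e_n.$$
By (d), $\sum s_n<\infty$, so $x_n-e_n\to0$.

For large $n$, the right side of (3.13) is a $\frac12$-contraction in $w_n$. It determines a unique $w_n$, and $w_n=x_{n+1}+O(\alpha_n)$. Put $\xi_n=x_n-V^{-1}w_n$. Substituting this estimate back into (3.13) gives
$$\xi_n=s_ne_n+\alpha_nv_n+(c\alpha_n-\gamma_n)(e_n-e_{n-1})+o(\alpha_n),\tag{3.14}$$
where $c\alpha_n-\gamma_n\ge0$.

Let $l>n$ and $y=e_n-e_l$. To estimate $\langle\xi_n-\xi_l,y\rangle$, apply the identity
$$\langle tv-t'v',y\rangle=\tfrac{t+t'}2\langle v-v',y\rangle+\tfrac{t-t'}2\langle v+v',y\rangle$$
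to each of the three main terms of (3.14). By (3.10) and $\langle y-V^{-1}y,y\rangle\ge0$, the first summands total at least $\varepsilon(s_n+s_l)+\frac\chi2(\alpha_n+\alpha_l)$.

The second summand is zero for the term $s_ne_n$. For the other two terms, $\langle v+v',y\rangle$ is bounded independently of $M$ and vanishes when $l-n>R$. We may therefore choose $M$ so that these summands total at least $-\varepsilon s_n/2$. Hence, uniformly in $l>n$ as $n\to\infty$,
$$\langle\xi_n-\xi_l,e_n-e_l\rangle\ge\tfrac\varepsilon2(s_n+s_l)+\bigl(\tfrac\chi2-o(1)\bigr)(\alpha_n+\alpha_l).$$
Also, $\langle\xi_n,e_n\rangle\ge s_n+(\chi-o(1))\alpha_n$.

Now $w_n=V(x_n-\xi_n)$, $x_n-e_n\to0$ and $\xi_n=O(s_n+\alpha_n)$. Expanding squares, we find $n_0\ge2$ such that, for $l>n\ge n_0$,
$$\|w_n-w_l\|^2\le\|x_n-x_l\|^2-\tfrac\chi2(\alpha_n+\alpha_l),\qquad\|w_n\|^2\le\|x_n\|^2-\tfrac\chi2\alpha_n.\tag{3.15}$$

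We next add one coordinate, which destroys weak convergence and lets the orbit start at $n=0$. Let $H=H_0\oplus\mathbb R$, which is isometric to $\ell^2$, and let $k_0=a+m+1$. Extend the pair by $F(x,t)=(Fx,k_0t)$ and $U(x,t)=(Ux,t)$. It remains in $\mathcal P_j$. Increase $n_0$ so that $\gamma_n+k\alpha_n\le\frac14$ for $n\ge n_0-2$, where $k\ge k_0$ is a Lipschitz constant of $F$.

For $n\ge n_0$ and $\zeta>0$, put
$$\hat x_n=(x_n,(-1)^n\zeta),\qquad\hat w_n=\Bigl(w_n,\ (-1)^{n+1}\zeta\,\frac{1+\gamma_n+\alpha_n}{1-\gamma_n-k_0\alpha_n}\Bigr).$$
These points satisfy (3.13). The fraction is $1+O(\alpha_n)$. Thus the new coordinate reduces the margins in (3.15) by at most $O(\zeta^2)(\alpha_n+\alpha_l)$ and $O(\zeta^2)\alpha_n$, respectively. For small $\zeta$, the assignment $0\mapsto0$, $\hat x_n\mapsto\hat w_n$ $(n\ge n_0)$ is therefore nonexpansive.

For the initial steps, let $\hat x_0=(0,t_0)$ with $t_0>0$, and put $\hat w_n=0$ for $n<n_0-1$. Equation (3.13) determines $\hat x_1,\dots,\hat x_{n_0-1}$. Their first components do not depend on $t_0$, and their second components satisfy $t_{n+1}=(\alpha_n+\gamma_n)t_n$. Writing $t=t_{n_0-1}$, we have $t_n\ge2t$ for $n<n_0-1$.

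Define $\hat w_{n_0-1}$ by (3.13), using the prescribed point $\hat x_{n_0}$. Then $\|\hat w_{n_0-1}\|\le t/2+O(1)$ as $t_0\to\infty$, and all the other $\hat w_n$ are bounded independently of $t_0$.

Consider two of the points $0,\hat x_0,\hat x_1,\dots$, at least one of which has index below $n_0$. Either their images coincide, or the points are at distance at least $t-\zeta$. In the latter case, their images are at distance at most $t/2+O(1)$. For large $t_0$, the whole assignment is thus nonexpansive.

Extend it to $T:H\to H$ by Lemma 2.4(i). Then $T0=0$, and Algorithm 3.1 generates $\{\hat x_n\}$. This sequence is bounded. Since $e_n\rightharpoonup0$, it has the two weak cluster points $(0,\zeta)$ and $(0,-\zeta)$.

(ii) Take $Fx=a'x$ with $a'\ge a$, and $Ux=-bx$. Since $a'+b>m$, this pair is in $\mathcal P_2$, and
$$x_{n+1}=-\bigl(1+(b-a')\alpha_n-2\gamma_n\bigr)x_n.$$
If $\gamma_n\le c_2\alpha_n$ for all $n$, take $a'=a$. Every bracket is then at least $1$. If $\limsup\gamma_n/\alpha_n<c_2$, take $a'$ close to $a$, avoiding the countably many values at which a bracket vanishes. The brackets are then eventually at least $1$. In both cases, $x_n$ eventually alternates in sign and stays away from zero. ∎

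## 4 Applications

We now specialize the two theorems. When the relaxation is proportional to the viscosity weight, they give a complete answer, including the endpoints.

**Corollary 4.1** *Fix $\mu,\rho,\eta,m>0$ and $\sigma\ge0$ with $m<\mu\eta+\rho\sigma$. Let (a)–(f) hold with $\gamma_n=c\alpha_n$, $c\ge0$. Algorithm 3.1 converges strongly to the solution of (1.2), in every Hilbert space and for all data of Section 3 with $(F,U)$ in the indicated class, if and only if*
$$\mathcal P_0:\ 2\rho\sigma\le m+2c;\qquad\mathcal P_1:\ 3\rho\sigma\le\mu\eta+m+4c;\qquad\mathcal P_2:\ \rho\sigma<\mu\eta+2c.$$

Taking $\beta_n=\gamma_n=0$, $A=D=0$, $F_1=0$ and $\varphi=0$ gives a result for the schemes of [5–7].

**Corollary 4.2** *Let $T:C\to C$ be nonexpansive with a fixed point. Let $F$ be Lipschitzian and $\eta$-strongly monotone, let $U$ be a Lipschitzian $\sigma$-hypomonotone gradient, and let $\mu F-\rho U$ be strongly monotone. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then (1.3) converges strongly to the solution of (1.2) with $\Omega=\operatorname{Fix}(T)$ in each of the following cases:*

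(i) *the potential of $U$ is convex;*

(ii) *$F$ is a bounded self-adjoint linear operator and $\rho\sigma<\mu\eta$.*

*Proof* Decrease $m$, if necessary, so that $\kappa>0$. In case (i) we do this with $\sigma=0$, and then $c_0<0$. In case (ii), $c_2<0$. Apply Theorem 3.1. ∎

Thus, for gradients, the Lipschitz constant in the condition of Marino and Xu can be replaced by the hypomonotonicity constant, provided that $\mu F-\rho U$ is strongly monotone.

**Example 4.1** Let $\mu=\rho=\eta=m=1$ and $\sigma>0$. Take the weights of [1, Example 4.1] with a shifted index:
$$\alpha_n=\gamma_n=\tfrac12(n+2)^{-t},\qquad\beta_n=(n+2)^{-s},\qquad0<t<s<1.$$
Keep $r_n$ and $\lambda_n$ constant. The exact ranges for $\mathcal P_0,\mathcal P_1,\mathcal P_2$ are then $\sigma\le\frac32$, $\sigma\le2$ and $\sigma<3$. With $\gamma_n=0$ they shrink to $\sigma\le\frac12$, $\sigma\le\frac23$ and $\sigma<1$. So the relaxation term enlarges the admissible range, although it tends to zero.

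**Remark 4.1** The case $\kappa\le0$ is simpler, since $\mu F=G+\rho U$ is then automatically $(m-b)$-strongly monotone, with $m-b\ge a$. Identity (3.6) and Lemma 3.2 give convergence in $\mathcal P_0$ whenever $\liminf\gamma_n/\alpha_n>c_0$. The scalar example of Theorem 3.2(ii), with $a'=m-b$, diverges whenever $\gamma_n\le c_0\alpha_n$ for all $n$. For $\gamma_n=c\alpha_n$, the exact condition in all three classes is therefore $c>c_0$.

**Remark 4.2** The assumption that $U$ is a gradient cannot be dropped. On $H=\mathbb C$, take $\mu=\rho=1$, $F=I$, $Ux=i\tau x$, $Tx=ix$ and $\gamma_n=c\alpha_n$, with the other data as in Theorem 3.2. Then $\sigma=0$ and $\eta=m=1$, but
$$x_{n+1}=\bigl[\gamma_n+i\bigl(1+(\tau-1-c)\alpha_n\bigr)\bigr]x_n.$$
This sequence is unbounded if $\tau>1+c$ and $x_0\ne0$. The theorem of [1] covers nongradient mappings $U$ that satisfy (1.4), so Theorem 3.1 does not contain it.

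## 5 Conclusions

For a gradient viscosity mapping, we have found the best conditions on $\eta$, $\sigma$, $m$ and a constant ratio $\gamma_n/\alpha_n$ that make the method of [1] converge for arbitrary Lipschitz constants. When $m<\mu\eta+\rho\sigma$ there are three distinct thresholds. The threshold for two gradients lies exactly halfway between the one for a general strongly monotone $F$ and the one for quadratic problems.

The examples for the first two thresholds are infinite-dimensional, and their Lipschitz constants come out of the construction. We have not determined the thresholds in a fixed finite dimension or under prescribed Lipschitz constants.

## References

1. Bnouhachem, A, Chen, Y: An iterative method for a common solution of generalized mixed equilibrium problems, variational inequalities, and hierarchical fixed point problems. Fixed Point Theory Appl. 2014, 155 (2014)
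2. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. 12, 1401–1432 (2008)
3. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. 241, 46–55 (2000)
4. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
5. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. 318, 43–52 (2006)
6. Tian, M: A general iterative algorithm for nonexpansive mappings in Hilbert spaces. Nonlinear Anal. 73, 689–694 (2010)
7. Ceng, LC, Ansari, QH, Yao, JC: Some iterative methods for finding fixed points and for solving constrained convex minimization problems. Nonlinear Anal. 74, 5286–5302 (2011)
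8. Wang, Y, Xu, W: Strong convergence of a modified iterative algorithm for hierarchical fixed point problems and variational inequalities. Fixed Point Theory Appl. 2013, 121 (2013)
9. Karahan, I, Özdemir, M: Convergence theorems for hierarchical fixed point problems and variational inequalities. arXiv:1403.3605
10. Dumitru, N, Leuştean, L: Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration. arXiv:2603.17105
11. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454
12. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A 280, 1511–1514 (1975)
13. Lessard, L, Recht, B, Packard, A: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
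14. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. 22, 81–86 (1975)
15. Goujaud, B, Taylor, A, Dieuleveut, A: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
17. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6, 117–136 (2005)
18. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. 66, 240–256 (2002)
19. Azagra, D, Mudarra, C: An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl. 446, 1167–1182 (2017)
20. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307–345 (2017)
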